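# Echo-VR: Variance Reduction from Returning Samples with Near-Tight Bounds for Every Sampling Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex stochastic optimization when each random sample is evaluated at a single point, chosen before the sample is drawn. Under mean-squared smoothness, the published bounds for this setting are $\Omega(\epsilon^{-3})$ and $\mathcal O(\epsilon^{-4})$. We show that the true rate depends on the sampling distribution, and we determine it for every discrete distribution. Let $M(N)$ be the total mass of the samples whose probability is at most $1/N$, and let $v\asymp\sigma^2/\epsilon^2$. Up to a logarithmic factor and an additive $\mathcal O(v)$, the optimal number of gradient queries is

$$\frac{L\Delta}{\epsilon^2}\cdot\sup_{N:\,M(N)\ge 1/v}\min\Big\{\sqrt N,\ v\sqrt{M(N)}\Big\}.$$

The upper bound is attained by a gradient-table method (termed Echo-VR), which cancels noise using samples that return by chance. The lower bound holds for all randomized algorithms. For a Zipf law with exponent $r>1$, the bounds match up to constants and give $\Theta(\epsilon^{-3-1/(2r-1)})$, so every exponent between 3 and 4 occurs. Single queries attain the two-query rate of SPIDER if and only if $M(N)=\mathcal O(1/N)$.

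## 1 Introduction

Many learning systems see the same data source more than once, at times they do not control. Suppose that sample (or user) $i$ arrives with probability $p_i$ and has loss $f_i(x)$ at the model $x\in\mathbb R^d$. We seek a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ for the non-convex problem

$$\min_{x\in\mathbb R^d} f(x)\triangleq\sum_i p_i f_i(x),\tag{1}$$

where $P=(p_i)$ is a distribution on a finite or countable set. We write $L$ for the mean-squared smoothness constant, $\sigma^2$ for the gradient variance and $\Delta$ for the initial optimality gap.

SGD solves Problem (1) with $\mathcal O(L\Delta\sigma^2/\epsilon^4)$ gradients [Ghadimi and Lan, 2013]. SPIDER needs only $\mathcal O(L\Delta\sigma/\epsilon^3)$, but it evaluates each sample at two models [Fang et al., 2018]. This is impossible when a user responds only to the model currently deployed. Arjevani et al. [2023] proved that $\epsilon^{-3}$ is optimal with two queries per sample and left the single-query complexity open.

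Our starting point is the variance reduction step of PrivSGP-VR [Zhu et al., 2024], which follows SAGA [Defazio et al., 2014]. That method evaluates one gradient per draw. It nevertheless removes $\sigma$ from its non-convex rate, because it stores each gradient under the sample's label and subtracts it when the label returns. A chance return thus acts as a second query. PrivSGP-VR samples uniformly from a finite set and starts with a full table. We ask how much returns are worth under an arbitrary distribution, where the table may never fill. Our contributions are as follows:

- **A table-based algorithm for every sampling distribution.** Echo-VR tracks the frequent samples through their returns and lets the rare ones go stale. Its cost is governed by one functional of $P$.
- **A matching lower bound for every sampling distribution.** The same functional bounds the cost of every randomized algorithm from below, even one that knows $P$ and sees labels and exact function values.
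- **Sharp rates and thresholds.** We obtain rates that are tight up to constants for power laws, and an exact condition under which single queries attain the SPIDER rate (c.f., Table 1).

| Result | Queries per sample | Distribution | Complexity divided by $L\Delta/\epsilon^2$ |
|---|---|---|---|
| SGD [Ghadimi and Lan, 2013] | 1 | any | $\mathcal O(\sigma^2/\epsilon^2)$ |
| SAGA [Reddi et al., 2016] | 1 | uniform on $n$ | $\mathcal O(n^{2/3})$ |
| SPIDER [Fang et al., 2018] | 2 | any | $\mathcal O(\sigma/\epsilon)$ |
| Arjevani et al. [2023] | any | worst case | $\Omega(\sigma/\epsilon)$ |
| **This paper** | 1 | any discrete $P$ | $\tilde\Theta(b(v))$, see (2) |
| **This paper** | 1 | $p_i\propto i^{-r}$ | $\Theta((\sigma/\epsilon)^{2r/(2r-1)})$ |
| **This paper** | 1 | geometric | $\Theta(\sigma/\epsilon)$ |
| **This paper** | 1 | uniform on $n$ | $\tilde\Theta(\min\{\sigma^2/\epsilon^2,\sqrt n\})$ |

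Table 1: Gradient complexity of finding an $\epsilon$-stationary point, with additive initialization costs omitted. The SAGA bound assumes that each $f_i$ is $L$-smooth. Our general upper and lower bounds use different constants in $v\asymp\sigma^2/\epsilon^2$.

## 2 Related Works

Gradient tables were analyzed for non-convex finite sums by Reddi et al. [2016]. Zhu et al. [2024] combined them with push-sum communication and differential privacy, neither of which we use. Faster rates come from the recursive estimators of SARAH, SPIDER and PAGE [Nguyen et al., 2017; Fang et al., 2018; Li et al., 2021] and from the nested reference points of SNVRG [Zhou et al., 2018]. All four evaluate a sample at two points. With single queries, $\epsilon^{-3.5}$ is possible if the Hessian is Lipschitz [Fang et al., 2019; Cutkosky and Mehta, 2020], which we do not assume. Echo-VR borrows the nesting of SNVRG, the normalized steps of SPIDER and the weighting of Horvitz and Thompson [1952].

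Lower bounds for stationary points rest on randomly rotated chain functions [Woodworth and Srebro, 2016; Carmon et al., 2020]. The closest work to ours is Arjevani et al. [2023]. Their $\epsilon^{-3}$ bound uses a two-point distribution tuned to $\epsilon$, and their $\epsilon^{-4}$ bound does not impose mean-squared smoothness. Drori and Shamir [2020] prove an $\epsilon^{-4}$ bound for SGD itself.

For uniform finite sums, $\Omega(\sqrt n\,L\Delta/\epsilon^2)$ is known under mean-squared smoothness [Fang et al., 2018; Li et al., 2021] and, recently, under individual smoothness [Peng et al., 2026]. These bounds allow re-querying, so they cannot exceed the SPIDER rate. Our construction keeps the hidden chain and the soft projection of Carmon et al. It adds a lock to each link and masks the key with multi-scale, sample-specific noise.

The quantity $M(N)$ is a thresholded form of the missing mass of Good [1953]. Our form of guarantee, which holds for each distribution up to a constant change in accuracy, follows the style of Valiant and Valiant [2017] in distribution testing.

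## 3 Algorithm Development

We solve Problem (1) under the following access model.

**Sampling Model.** In one query, the algorithm submits a point $x$. A label $i\sim P$ is then drawn independently of the past, and the algorithm receives $(i,\nabla f_i(x))$. The algorithm knows $P,L,\Delta,\sigma$ and may submit the same point repeatedly.

**Definition 1 (Tail Mass and Return Index).** For real $N\ge1$ and $v\ge1$, let

$$M(N)\triangleq\sum_{i:\,p_i\le 1/N}p_i,\qquad b(v)\triangleq\sup_{N\ge1:\,M(N)\ge1/v}\min\Big\{\sqrt N,\ v\sqrt{M(N)}\Big\}.\tag{2}$$

Since $M(1)=1$, we have $1\le b(v)\le v$. We call $H_N=\{i:p_i>1/N\}$ the *head* of $P$.

**Cancelling noise with returning samples.** To estimate $\nabla f(x')-\nabla f(x)$, we make $\mathrm{Poisson}(B)$ queries at $x$ and store the gradients in a fresh table indexed by label. We then make an independent $\mathrm{Poisson}(B)$ number of queries at $x'$. With $\mathcal R$ the set of head labels seen at both points, define

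$$\mathrm{Echo}(x,x';N,B)\triangleq\frac1{1-M(N)}\sum_{i\in\mathcal R}\frac{p_i\,\big(\nabla f_i(x')-\nabla f_i(x)\big)}{(1-e^{-Bp_i})^2}.\tag{3}$$

This estimator is useful at the birthday scale $B\approx\sqrt N$, when the table may still be almost empty.

**Letting rare samples go stale.** The labels outside $H_N$ contribute a part of the gradient that is $L\sqrt{M(N)}$-Lipschitz. We can therefore ignore its change for about $1/\sqrt{M(N)}$ steps and then reset with a minibatch of size $v$. The two costs per step, $\sqrt N$ and $v\sqrt{M(N)}$, are the two terms in (2).

**Limiting error accumulation.** Doubling both the distance and $B$ leaves our variance bound for (3) unchanged. Long corrections thus cost the same per step as short ones, and we arrange them dyadically.

> **Algorithm 1: Echo-VR**
>
> **Initialization:** $x^0=0$, step length $\gamma$, number of iterations $K$, batch size $v$, period $m=2^J$, and level parameters $(N_\ell,B_\ell)_{0\le\ell<J}$.
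>
> For $k=0,1,\dots,K-1$:
> 1. If $m$ divides $k$, let $g^k$ be the average of $\lceil v\rceil$ fresh gradients at $x^k$.
> 2. Otherwise, let $2^\ell$ be the largest power of two dividing $k$, and set $g^k=g^{k-2^\ell}+\mathrm{Echo}(x^{k-2^\ell},x^k;N_\ell,B_\ell)$.
> 3. Set $x^{k+1}=x^k-\gamma g^k/\|g^k\|$, with no move if $g^k=0$.
>
> **Output:** $\hat x$ drawn uniformly from $x^0,\dots,x^{K-1}$.

## 4 Theoretical Analysis

We first bound the cost of Echo-VR and then show that it is nearly optimal for each $P$.

### 4.1 Convergence Guarantee

**Assumption 1 (Mean-Squared Smoothness).** For all $x,x'$, $\sum_ip_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2$.

**Assumption 2 (Unbiased Gradient with Bounded Variance).** For all $x$, $\sum_ip_i\nabla f_i(x)=\nabla f(x)$ and $\sum_ip_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3 (Bounded Gap).** $f(0)-\inf f\le\Delta$.

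**Theorem 1 (Convergence Rate).** *Suppose Assumptions 1–3 hold and $\epsilon\le\min\{\sigma,L\Delta/\sigma\}$. Let $v=256\sigma^2/\epsilon^2$. With the parameters in Appendix A, Echo-VR achieves $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ with the following expected number of queries.*

*(a) For every $P$,*

$$\mathcal O\Big(v+\frac{L\Delta}{\epsilon^2}\,b(v)\log^{3/2}\frac{2v}{b(v)}\Big).$$

*(b) If $M(N)\le AN^{-\alpha}$ for all $N\ge1$, where $0<\alpha\le1$,*

$$\mathcal O\Big(v+\frac{L\Delta}{\epsilon^2}\big(\sqrt A\,v\big)^{1/(1+\alpha)}\Big).$$

*The hidden constants are absolute.*

*Proof.* See Appendix A. ∎

**Remark 1.** For a fixed discrete $P$, $M(N)\to0$ as $N\to\infty$. Since $b(v)\le\max\{\sqrt N,v\sqrt{M(N)}\}$ for every $N$, we get $b(v)=o(v)$. Echo-VR therefore needs $o(\epsilon^{-4})$ queries on every fixed discrete distribution.

### 4.2 Lower Bound and Optimality Guarantee

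Consider the randomized algorithms that guarantee $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ under Assumptions 1–3 in every dimension. Let $Q^*(P)$ be the infimum of their worst-case expected numbers of queries.

**Theorem 2 (Lower Bound).** *There is an absolute constant $c\in(0,1)$ such that, for every $P$ and every $\epsilon\le\min\{c\sigma,L\Delta/\sigma\}$,*

$$Q^*(P)\ \ge\ c\,\frac{L\Delta}{\epsilon^2}\,b\Big(\frac{c^2\sigma^2}{\epsilon^2}\Big).$$

*This remains true if each query also returns $f_i(x)$ and $f(x)$.*

*Proof.* See Appendix B. ∎

From now on, $\epsilon$ lies in the range of Theorem 2. In this range $\sigma^2/\epsilon^2\le L\Delta\sigma/\epsilon^3$, so the additive term in Theorem 1(b) is dominated.

**Corollary 1 (Power Laws).** *If $aN^{-\alpha}\le M(N)\le AN^{-\alpha}$ for all $N\ge1$, with $a>0$ and $0<\alpha\le1$, then*

$$Q^*(P)=\Theta\Big(\frac{L\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{2/(1+\alpha)}\Big),$$

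*with constants depending only on $a$ and $A$.*

*Proof.* The upper bound is Theorem 1(b). For the lower bound, it suffices to show $b(v)\ge(av)^{1/(1+\alpha)}$. This is trivial if $av<1$. Otherwise take $N=(av)^{2/(1+\alpha)}$. Since $2\alpha\le1+\alpha$, we have $M(N)\ge a(av)^{-2\alpha/(1+\alpha)}\ge1/v$. Since $a\le1$, we also have $v\sqrt{M(N)}\ge\sqrt N$. ∎

**Corollary 2 (When One Query Suffices).** *For a fixed $P$, the bound $Q^*(P)=\mathcal O(L\Delta\sigma/\epsilon^3)$ holds throughout the parameter range if and only if $\sup_N NM(N)<\infty$.*

*Proof.* Sufficiency is Theorem 1(b) with $\alpha=1$. For necessity, take $N$ with $NM(N)\ge1$ and set $v=\sqrt{N/M(N)}$. Then $M(N)\ge1/v$ and

$$b(v)\ge\sqrt N=\sqrt v\,\big(NM(N)\big)^{1/4}.$$

If $NM(N)$ is unbounded, so is $b(v)/\sqrt v$, and Theorem 2 rules out the stated rate. ∎

## 5 Examples

The results are theoretical, so we illustrate them by calculation rather than by experiment.

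**Zipf sampling.** If $p_i\propto i^{-r}$ with $r>1$, then $M(N)\asymp N^{-(1-1/r)}$. For fixed $L,\Delta,\sigma$, Corollary 1 gives $Q^*(P)=\Theta(\epsilon^{-3-1/(2r-1)})$. The exponent is $7/2$ at $r=3/2$ and $10/3$ at $r=2$.

**Geometric sampling.** If $p_i=2^{-i}$ for $i\ge1$, then $1/N\le M(N)\le2/N$. Hence $Q^*(P)=\Theta(L\Delta\sigma/\epsilon^3)$, although the support is infinite.

**Uniform sampling.** On $n$ labels, $b(v)=\min\{v,\sqrt n\}$. SGD is therefore optimal up to constants once $n\ge\sigma^4/\epsilon^4$. In particular, the worst case over $P$ is $\Theta(L\Delta\sigma^2/\epsilon^4)$, which answers the question of Arjevani et al. [2023] in its worst-case form.

## 6 Conclusion

The tail mass of the sampling distribution determines the single-query complexity of non-convex optimization, and a gradient table nearly attains it. Three limitations remain. For general $P$, the bounds differ by a $\log^{3/2}$ factor, an additive $\mathcal O(\sigma^2/\epsilon^2)$ and a constant inside $b(\cdot)$. Echo-VR needs the labels and their probabilities. The lower bound uses high dimension, as is usual for dimension-free rates.

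# Appendix

## A Proof of Theorem 1

### A.1 Supporting Lemmas

For $M(N)\le1/2$, define the head gradient and its bias by

$$g_N(x)=\frac{\sum_{i\in H_N}p_i\nabla f_i(x)}{1-M(N)},\qquad e_N(x)=g_N(x)-\nabla f(x).$$

**Lemma 1.** *If $M(N)\le1/2$, the estimator (3) has mean $g_N(x')-g_N(x)$ and variance at most $8NL^2\|x-x'\|^2/B^2$. Moreover,*

$$\|e_N(x')-e_N(x)\|\le2\sqrt{M(N)}\,\min\{L\|x-x'\|,\,2\sigma\}.\tag{4}$$

*Proof.* Put $\delta_i=\nabla f_i(x')-\nabla f_i(x)$ and $\bar\delta=\sum_ip_i\delta_i$. By Poisson splitting, the events $\{i\in\mathcal R\}$ for $i\in H_N$ are independent, with probabilities $(1-e^{-Bp_i})^2$. This gives the mean. For $\lambda>0$,

$$\frac1{(1-e^{-\lambda})^2}-1\le\frac{2e^\lambda}{(e^\lambda-1)^2}=\frac{2}{(2\sinh(\lambda/2))^2}\le\frac2{\lambda^2}.$$

The variance is therefore at most $8B^{-2}\sum_{i\in H_N}\|\delta_i\|^2\le8NB^{-2}\sum_ip_i\|\delta_i\|^2$, and Assumption 1 applies.

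Since $\sum_ip_i(\delta_i-\bar\delta)=0$, we have

$$e_N(x')-e_N(x)=-\frac{\sum_{i\notin H_N}p_i(\delta_i-\bar\delta)}{1-M(N)}.$$

Assumptions 1 and 2 give $(\sum_ip_i\|\delta_i-\bar\delta\|^2)^{1/2}\le\min\{L\|x-x'\|,2\sigma\}$. Cauchy–Schwarz now yields (4). ∎

**Lemma 2.** *Let $\epsilon_0=\epsilon/16$, $\gamma=\epsilon_0/L$ and $K=\lceil L\Delta/\epsilon_0^2\rceil$. If $\mathbb E\|g^k-\nabla f(x^k)\|\le7\epsilon_0$ for all $k$, then $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.*

*Proof.* By Jensen's inequality, $f$ is $L$-smooth. For $g\neq0$ we have $\langle\nabla f,g/\|g\|\rangle\ge\|\nabla f\|-2\|g-\nabla f\|$. Hence

$$f(x^{k+1})\le f(x^k)-\gamma\|\nabla f(x^k)\|+2\gamma\|g^k-\nabla f(x^k)\|+L\gamma^2/2,$$

which also holds when $g^k=0$. Summing over $k$ gives $\mathbb E\|\nabla f(\hat x)\|\le\Delta/(\gamma K)+14\epsilon_0+\epsilon_0/2\le\epsilon$. ∎

### A.2 Completing the Proof

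**Proof Sketch.** Step 1 bounds the error and the cost for general level parameters. Steps 2 and 3 choose these parameters. We take $\gamma$ and $K$ from Lemma 2, and note that $\sigma^2=v\epsilon_0^2$.

**Step 1: Error and cost.** Unrolling the recursion writes $g^k$ as the minibatch at time $m\lfloor k/m\rfloor$ plus at most one correction from each level. A level-$\ell$ correction joins points at distance at most $2^\ell\gamma$.

Each term uses fresh queries, so its deviation from its conditional mean is a martingale difference. By Lemma 1, the sum of these deviations has second moment at most

$$\epsilon_0^2\Big(1+\sum_{\ell<J}\frac{8N_\ell4^\ell}{B_\ell^2}\Big).\tag{5}$$

The rest of the error is a sum of bias increments $e_{N_\ell}(x')-e_{N_\ell}(x)$. Lemma 2 therefore applies if the sum in (5) is at most 1 and the total bias is at most $5\epsilon_0$.

Level $\ell$ is used at most $K/2^\ell$ times. The expected number of queries is thus at most

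$$2v+\frac{2vK}{m}+2K\sum_{\ell<J}\frac{B_\ell}{2^\ell}.\tag{6}$$

Given a number $b$ specified below, let $m=2^J$ be the largest power of two not exceeding $\max\{1,v/b\}$. Then $v/m\le2b$. If $J=0$, there are no corrections and the cost is $\mathcal O(v+Kb)$. We may therefore assume $J\ge1$, so that $m\le v/b$.

**Step 2: General distributions.** Take $b=b(v)$, $N_\ell=N=4b^2$ and $B_\ell=2^\ell\sqrt{8NJ}$. The sum in (5) equals 1.

Since $\sqrt N>b$, definition (2) implies that either $M(N)<1/v$ or $\sqrt{M(N)}\le b/v\le1/m$. In both cases $M(N)\le1/2$.

All levels use the same $N$, so the bias increments telescope. By (4), their total has norm at most

$$2\sqrt{M(N)}\min\{m,2\sqrt v\}\,\epsilon_0\le4\epsilon_0.$$

The cost (6) is $\mathcal O(v+KbJ^{3/2})$, which proves (a).

**Step 3: Polynomial tails.** Take

$$b=(\sqrt A\,v)^{1/(1+\alpha)},\qquad N_\ell=b^2\,2^{\ell-J},\qquad B_\ell=5b\,2^\ell\,2^{(\ell-J)/4}.$$

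Since $Ab^{-2\alpha}=(b/v)^2\le4^{-J}$ and $\alpha\le1$, we have $AN_\ell^{-\alpha}\le2^{-J-\ell}\le1/2$. As $A\ge M(1)=1$, this shows that $N_\ell\ge1$ and $M(N_\ell)\le2^{-J-\ell}$.

By (4), the total bias is at most $2\epsilon_0\sum_{\ell<J}2^{(\ell-J)/2}<5\epsilon_0$. The sum in (5) is $\frac8{25}\sum_{\ell<J}2^{(\ell-J)/2}<1$. The cost (6) is $\mathcal O(v+Kb)$, which proves (b). ∎

## B Proof of Theorem 2

### B.1 The Hard Instance

Fix $v\ge1$ and $N\ge1$ with $M(N)\ge1/v$. Choose a finite set $S\subseteq\{i:p_i\le1/N\}$ of mass $\mu\ge M(N)/2$, and put

$$n_S=\frac{\mu}{\max_{i\in S}p_i},\qquad\beta=\min\{2v\mu,\sqrt{n_S}\},\qquad J=\lfloor\log_4\beta\rfloor.$$

Then $n_S\ge\max\{1,\mu N\}$, $\beta\ge1$, and

$$\beta/\sqrt\mu\ \ge\ \min\{v\sqrt{M(N)},\sqrt N\}.\tag{7}$$

**Variables.** Fix a chain length $T\ge1$. The variable is $x=(s,y,z)\in\mathbb R\times\mathbb R^D\times\mathbb R^D$. Informally, $z$ carries a hidden chain whose $t$-th link opens only when $y$ is correlated with a hidden key. Samples in $S$ give a noisy hint about that key when the clock $s$ is near $t$.

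Let $\mathcal I=\{1,\dots,T\}\cup(S\times\{0,\dots,J\}\times\{0,\dots,T+1\})$. Let $U\in\mathbb R^{D\times\mathcal I}$ and $V\in\mathbb R^{D\times T}$ have independent $\mathcal N(0,1/D)$ entries.

Fix a smooth function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$ and $0\le\theta'\le2$. Put $\chi(r)=1-\theta(|r|-1)$, which equals 1 for $|r|\le1$ and 0 for $|r|\ge2$. The hidden coordinates are

$$\eta=U^\top y,\qquad\xi=V^\top\rho(z),\qquad\text{where }\rho(z)=z\,\chi(\|z\|/R)$$

and $R$ is specified below.

**Clock.** Let $A_t=\theta(\xi_t-2)$ for $1\le t\le T$, with $A_t=1$ for $t\le0$ and $A_t=0$ for $t>T$. The functions $\varphi_t(s)=\theta(s-t+1)-\theta(s-t)$, $t\in\mathbb Z$, are non-negative and sum to 1. Each $\varphi_t$ vanishes outside $(t-1,t+1)$. Define

$$Z(s,\xi)=\int_0^s\Big(1-2\sum_{t\in\mathbb Z}\varphi_t(r)A_t\Big)dr.$$

**Locked chain.** Let $a_t=\theta(\xi_t-1)$ for $1\le t\le T$, with $a_0=1$ and $a_{T+1}=0$. Define

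$$\kappa_t=\chi(\|y\|/25)\,\theta(4\eta_t-1),\qquad\Phi(u)=\int_{-\infty}^u\chi(r/3)\,dr,\qquad\Psi(u)=\int_u^0\theta(-1-r)\,dr,$$

$$G=W^2Z+\sum_{t=1}^T\Big[\Psi(\xi_t)-\Phi(\xi_t)\,(a_{t-1}\kappa_t+a_t+a_{t+1})\Big].$$

Here $W\ge1$ is an absolute constant fixed in Lemma 4. We have $0\le\Phi\le12$ and $\Phi'=1$ on $[-3,3]$. We also have $\Psi\ge0$, $\Psi=0$ on $[-1,\infty)$ and $\Psi'=-1$ on $(-\infty,-2]$.

Every term of $\partial G/\partial\xi_j$ is bounded and non-positive. Inspecting these terms gives two properties.

- **(P1)** If $\xi_j\le3$ and $a_{j-1}\kappa_j+a_j+a_{j+1}\ge1$, then $\partial G/\partial\xi_j\le-1$.
- **(P2)** If $\kappa_t=0$ and $|\xi_j|<1$ for all $j\ge t$, then $\partial G/\partial\xi_j=0$ for all $j\ge t$.

Let $\Lambda\ge1$, depending only on $T$, be a uniform bound on $\|\nabla_\xi G\|$. Set $R=500\Lambda$.

**Hint and noise.** Let $e_t$ and $e_{(i,\ell,j)}$ denote the standard basis vectors of $\mathbb R^{\mathcal I}$. Put $k(s)=\sum_{t=1}^T\chi(s-t)e_t$, so that $\|k(s)\|\le2$. Define

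$$h=\chi(\|y\|/25)\,\langle k(s),\eta\rangle,\qquad \nu_i=\sum_{\ell=0}^J2^\ell\,\chi\Big(\frac{\|y\|}{50\cdot3^\ell}\Big)\sum_{j=0}^{T+1}\chi\Big(\frac s{3^\ell}-j\Big)\,\eta_{(i,\ell,j)}\quad(i\in S).$$

**Losses.** Let $F=\frac W2\|y\|^2+G+20\Lambda\big(\sqrt{R^2+\|z\|^2}-R\big)$, and set

$$f_i=F+\frac{\nu_i-Wh}{\mu}\quad(i\in S),\qquad f_i=F\quad(i\notin S).$$

Then $f=F-Wh+\bar\nu$, where $\bar\nu=\sum_{i\in S}(p_i/\mu)\nu_i$.

Let $\mathcal E$ be the event that $\|U^\top U-I\|\le1/8$ and $\|V^\top V-I\|\le1/(8\Lambda)$. Its probability tends to 1 as $D\to\infty$. On $\mathcal E$ we have $\|U\|,\|V\|\le2$.

### B.2 Supporting Lemmas

Below, $C$ denotes absolute constants that may depend on $W$. The constant $C_0$ does not depend on $W$.

**Lemma 3 (Regularity).** *On $\mathcal E$:*

1. *$\|\nabla_yh\|\le20$, and $\|\nabla h\|,\|\nabla_yG\|,\|\nabla\bar\nu\|\le C_0$.*
2. *Assumptions 1–3 hold with smoothness constant $C/\sqrt\mu$, variance $Cv$ and gap $CT$.*

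*Proof.* On the support of $h$ and of each $\kappa_t$, we have $\|y\|\le50$ and $\|\eta\|\le100$. Thus $\|\nabla_yh\|\le4+\frac2{25}\cdot2\cdot100=20$. Likewise, $h$ has bounded value, gradient and Hessian.

On that support, at most $400^2$ indices $t$ satisfy $\eta_t>1/4$. Only these contribute to the derivatives of $G$ in $y$, which are therefore bounded independently of $W$.

The Hessian of $G$ in $\xi$ is tridiagonal with bounded entries, and its derivatives in $s$ involve at most two of the $A_t$. Also, $\rho$ has Jacobian norm at most 5 and second derivative $\mathcal O(1/R)$, while $\|\nabla_\xi G\|\le R/500$. Hence $F$ is $C$-smooth.

The level-$\ell$ term of $\nu_i$ has at most four non-zero summands and is supported on $\|y\|\le100\cdot3^\ell$. Its gradient is $\mathcal O(2^\ell)$ and its Hessian is $\mathcal O((2/3)^\ell)$. So $\nu_i$ is $C$-smooth and $\|\nabla\nu_i\|=\mathcal O(\sqrt\beta)$.

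The function $\bar\nu$ has the same form, with each column $Ue_{(i,\ell,j)}$ replaced by its weighted average over $i\in S$. That average has norm at most $2(\sum_{i\in S}p_i^2/\mu^2)^{1/2}\le2/\sqrt{n_S}$. Hence $\|\nabla\bar\nu\|=\mathcal O(\sqrt{\beta/n_S})=\mathcal O(1)$. This proves part 1.

The difference $f_i-F$ is non-zero with probability at most $\mu$ and carries a factor $1/\mu$. The squared smoothness constant is thus at most $C/\mu$, and the variance is at most $C\beta/\mu\le2Cv$.

Finally, $|\partial_sZ|\le1$, with $\partial_sZ=-1$ for $s\le0$ and $\partial_sZ=1$ for $s\ge T+1$. So $Z\ge-(T+1)$ and $G\ge-CT$. Since $\bar\nu$ vanishes at $y=0$, we have $\frac W2\|y\|^2+\bar\nu\ge\frac W2\|y\|^2-C_0\|y\|\ge-C$. As $h$ is bounded and $f(0)=0$, the gap is at most $CT$. ∎

**Lemma 4 (No Early Stationary Point).** *Let $W=8(2C_0+1)$. On $\mathcal E$, every point with $\xi_T\le2$ has $\|\nabla f\|>1/4$.*

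*Proof.* Suppose that $\xi_T\le2$ and $\|\nabla f\|\le1/4$. We examine the three variables in turn.

*The variable $y$.* We have $\nabla_yf=W(y-\nabla_yh)+\nabla_yG+\nabla_y\bar\nu$. Hence $\|y-\nabla_yh\|\le1/8$, and so $\|y\|<25$. In this region $\nabla_yh=Uk(s)$, which gives $\|\eta-k(s)\|\le\frac14+\frac14$. Thus $\kappa_j=1$ for every $1\le j\le T$ with $|s-j|\le1$.

*The variable $s$.* We have $W^2|\partial_sZ|\le WC_0+C_0+\frac14<W^2$. Therefore $0<\sum_t\varphi_t(s)A_t<1$.

Choose an integer $t$ with $s\in[t-1,t]$. There are $j,j'\in\{t-1,t\}$, possibly equal, with $A_j<1$ and $A_{j'}>0$. These inequalities force $j\ge1$ and $j'\le T$. If $j=T+1$, then $j'=T$ and $\xi_T>2$, which is excluded.

Thus $1\le j\le T$, $\xi_j<3$, $a_{j'}=1$ and $\kappa_j=1$. By (P1), $\partial G/\partial\xi_j\le-1$.

*The variable $z$.* We always have $\|\nabla_zG\|\le10\Lambda$. For $\|z\|\ge R$, the last term of $F$ has gradient norm at least $14\Lambda$. Hence $\|z\|<R$, where $\rho$ is the identity. It follows that

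$$(V^\top\nabla_zf)_j=(V^\top V\nabla_\xi G)_j+\frac{20\Lambda\,\xi_j}{\sqrt{R^2+\|z\|^2}}\le-1+\frac18+\frac{3}{25}<-\frac34.$$

So $\|\nabla_zf\|>3/8$, a contradiction. ∎

Now fix an algorithm that makes exactly $Q$ queries $x_q=(s_q,y_q,z_q)$, receives labels $i_q$, and outputs $x_{Q+1}$. Regard $f_{i_q}$ as an explicit function of $(x,\eta,\xi)$. Let $u_q\in\mathbb R^{\mathcal I}$ and $u'_q\in\mathbb R^T$ be its partial gradients in $\eta$ and in $\xi$ at query $q$.

**Lemma 5 (Hidden Directions).** *Fix $\zeta>0$. As $D\to\infty$, with probability tending to 1 uniformly over algorithms, every $q\le Q+1$ satisfies*

$$\mathrm{dist}\big(U^\top y_q,\ \mathrm{span}\{u_r\}_{r<q}\big)\le\zeta\|y_q\|,\qquad\mathrm{dist}\big(V^\top\rho(z_q),\ \mathrm{span}\{u'_r\}_{r<q}\big)\le\zeta\|\rho(z_q)\|.$$

*Proof.* Strengthen the oracle so that it reveals $U^\top y_q$, $V^\top\rho(z_q)$ and $i_q$, and then $Uu_q$ and $Vu'_q$. The first three items determine $u_q$, $u'_q$ and all function values at $x_q$. All five together determine $\nabla f_{i_q}(x_q)$.

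Let $\Pi_q$ and $\Pi'_q$ project onto the orthogonal complements of $\mathrm{span}\{u_r\}_{r<q}$ and $\mathrm{span}\{y_r\}_{r<q}$, respectively. Each observation of $(U,V)$ is linear and is chosen from earlier observations and independent randomness. By Gaussian conditioning, given the history before query $q$, the matrix $\Pi'_qU\Pi_q$ has the law of $\Pi'_q\tilde U\Pi_q$ for an independent copy $\tilde U$ of $U$.

Let $o_1,o_2,\dots$ be the Gram–Schmidt unit vectors of $y_1,y_2,\dots$, with $o_q=0$ when $y_q$ adds no new direction. Then $\mathbb E\|\Pi_qU^\top o_q\|^2\le|\mathcal I|/D$. The spans grow with $q$, so Cauchy–Schwarz gives

$$\|\Pi_qU^\top y_q\|^2\le\|y_q\|^2\sum_{r\le Q+1}\|\Pi_rU^\top o_r\|^2.$$

The sum has exp%C2%ADectation at most $(Q+1)|\mathcal I|/D$, and Markov's inequality applies. The argument for $V$ is the same. ∎

We next measure how much the algorithm can learn about key $t$. Let $w_{q,t}=(1+|s_q-t|)^{-5/4}$ and

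$$I_t=\frac1\beta\sum_{q\le Q}w_{q,t}\mathbf 1\{i_q\in S\}+\sum_{\substack{q,r\le Q\\q\ne r}}w_{q,t}w_{r,t}\mathbf 1\{i_q=i_r\in S\}.$$

The first sum counts noisy hints, and the second counts returns. Let $c_0=10^{-6}/(92W^2)$ and $c_1=c_0/48$.

**Lemma 6 (Some Key Is Rarely Probed).** *Let $B=c_1\beta/\mu$. If $Q\le TB/20$, then with probability at least $7/8$ some $t\in\{1,\dots,T\}$ has $I_t\le c_0$.*

*Proof.* For every $s$, we have $\sum_t(1+|s-t|)^{-5/4}\le2\sum_{j\ge1}j^{-5/4}\le10$. So fewer than $T/2$ indices $t$ have load $\sum_qw_{q,t}>B$.

Define $\tilde I_t$ in the same way as $I_t$, using the stopped weights $\tilde w_q=w_{q,t}\mathbf 1\{\sum_{r\le q}w_{r,t}\le B\}$. These sum to at most $B$, and $\tilde w_q$ is determined before $i_q$ is drawn. Hence $\mathbb E\sum_q\tilde w_q\mathbf 1\{i_q\in S\}\le\mu B$. Similarly,

$$\mathbb E\sum_{r<q}\tilde w_q\tilde w_r\mathbf 1\{i_q=i_r\in S\}=\mathbb E\sum_{r<q}\tilde w_q\tilde w_r\,p_{i_r}\mathbf 1\{i_r\in S\}\le\frac\mu{n_S}\cdot B\cdot\mu B.$$

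Since $\beta^2\le n_S$, we obtain $\mathbb E\tilde I_t\le c_1+2c_1^2\le c_0/16$.

The expected number of $t$ with $\tilde I_t>c_0$ is therefore at most $T/16$. With probability at least $7/8$, there are fewer than $T/2$ such indices. Some $t$ then has both load at most $B$ and $\tilde I_t\le c_0$. For this $t$, $I_t=\tilde I_t$. ∎

**Lemma 7 (A Rarely Probed Link Stays Locked).** *Suppose that $\mathcal E$ holds, that the conclusion of Lemma 5 holds with $\zeta=\min\{10^{-3},1/(4R)\}$, and that $I_t\le c_0$ for some $t$. Then $|\xi_T|<1$ at $x_{Q+1}$.*

*Proof.* We construct a vector close to $e_t$ that is orthogonal to every $u_q$. Write $w_q=w_{q,t}$ and $\lambda_q=\chi(\|y_q\|/25)\,\chi(s_q-t)$. Call a query $q\le Q$ *informative* if $i_q\in S$ and $\lambda_q>0$. Such a query has $\|y_q\|<50$, $|s_q-t|<2$ and $w_q\ge1/4$.

*Each informative query has its own noise coordinate.* Let $d_q$ be the smallest value of $|s_r-s_q|$ over the other queries $r$ with the same label, and let $d_q=\infty$ if there are none. A minimizing $r$ has $w_r\ge(3+d_q)^{-5/4}$.

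If $d_q<3$, then $I_t\ge w_qw_r\ge1/40$, which is impossible. We may therefore let $\ell_q$ be the largest $\ell\in\{0,\dots,J\}$ with $3^{\ell+1}\le d_q$. Choose $j_q\in\{0,\dots,T+1\}$ with $|s_q/3^{\ell_q}-j_q|\le1$.

The $(i_q,\ell_q,j_q)$ entry of $u_q$ equals $2^{\ell_q}/\mu$. The same entry of every other $u_r$ is zero, because either $i_r\ne i_q$ or $|s_r/3^{\ell_q}-j_q|\ge2$. In particular, different informative queries receive different coordinates. Define

$$\bar e=e_t+\sum_{q\text{ informative}}W\lambda_q\,2^{-\ell_q}\,e_{(i_q,\ell_q,j_q)}.$$

*The vector $\bar e$ is close to $e_t$.* If $\ell_q=J$, then $4^{-\ell_q}\le4/\beta\le16w_q/\beta$. Otherwise $3+d_q\le12\cdot3^{\ell_q}$. Since $3^{5/4}<4$ and $12^{5/4}<23$, the minimizing $r$ then satisfies $4^{-\ell_q}\le23w_r\le92w_qw_r$. Summing over $q$ gives

$$\|\bar e-e_t\|^2\le92W^2I_t\le10^{-6}.$$

*Induction.* We claim that every $x_q$ with $q\le Q+1$ satisfies

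$$\big(\|y\|\ge50\ \text{ or }\ \eta_t<1/4\big)\qquad\text{and}\qquad|\xi_j|<1\ \text{ for all }j\ge t.\tag{8}$$

Assume (8) for all $r<q$. At these points $\kappa_t=0$ and $\partial\kappa_t/\partial\eta_t=0$.

By (P2), each $u'_r$ vanishes in the coordinates $j\ge t$. Lemma 5 then gives $|\xi_j|\le2R\zeta<1$ at $x_q$ for all $j\ge t$.

The $t$-th entry of $u_r$ comes only from the hint and equals $-\mathbf 1\{i_r\in S\}W\lambda_r/\mu$. By construction, $\langle\bar e,u_r\rangle=0$ for all $r<q$. If $\|y_q\|<50$, Lemma 5 therefore gives, at $x_q$,

$$\eta_t\le|\langle\bar e,\eta\rangle|+\|\bar e-e_t\|\,\|\eta\|\le2\zeta\cdot50+10^{-3}\cdot100<\tfrac14.$$

This proves (8) for $q$. The case $q=Q+1$ gives the lemma. ∎

### B.3 Completing the Proof

**Proof Sketch.** Step 1 shows that every algorithm with a small budget fails on some fixed instance. Step 2 rescales that instance. Step 3 passes to the expected number of queries.

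**Step 1: Fixing an instance.** Let $Q=\lfloor TB/20\rfloor$, with $B$ as in Lemma 6, and take $D$ large. By Lemmas 4–7, with probability at least $3/4$ the event $\mathcal E$ holds and $\|\nabla f(x_{Q+1})\|>1/4$. By averaging, every $Q$-query algorithm fails in this sense with probability at least $3/4$ on some fixed $(U,V)\in\mathcal E$.

**Step 2: Rescaling.** Let $C$ be the constant in part 2 of Lemma 3. Replace $f_i(x)$ by $8\epsilon\tau f_i(x/\tau)$, where $\tau=8C\epsilon/(L\sqrt\mu)$. Assumption 1 now holds with constant $L$. The variance is at most $64C\epsilon^2v$, and the gap is at most $64C^2\epsilon^2T/(L\sqrt\mu)$. Choose

$$v=\frac{c^2\sigma^2}{\epsilon^2},\qquad T=\Big\lfloor\frac{\sqrt\mu\,L\Delta}{64C^2\epsilon^2}\Big\rfloor.$$

Assumption 3 holds, and Assumption 2 holds when $64Cc^2\le1$. Since $\epsilon\le c\sigma$, we have $v\ge1$.

Since $\mu\ge1/(2v)$ and $L\Delta\ge\sigma\epsilon$, we also have $\sqrt\mu\,L\Delta/\epsilon^2\ge1/(\sqrt2\,c)$. Hence $T\ge1$ for small $c$. After rescaling, failure means that the gradient norm exceeds $2\epsilon$.

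**Step 3: Counting queries.** An algorithm that guarantees $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ fails with probability at most $1/2$. Stop it after $Q$ queries, padding with dummy queries if it halts earlier. By Step 1, the stopped algorithm fails with probability at least $3/4$ on some valid instance.

On that instance, the original algorithm must make more than $Q$ queries with probability at least $1/4$. By (7), its expected number of queries is at least

$$\frac{Q+1}4\ \ge\ \frac{c_1T\beta}{80\mu}\ \ge\ c'\,\frac{L\Delta}{\epsilon^2}\cdot\frac\beta{\sqrt\mu}\ \ge\ c'\,\frac{L\Delta}{\epsilon^2}\min\Big\{\sqrt N,\ v\sqrt{M(N)}\Big\}$$

for an absolute constant $c'>0$. Taking $c\le c'$ and the supremum over all $N$ with $M(N)\ge1/v$ proves Theorem 2. ∎
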